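# How Many Alternatives Guarantee a Least-Dependency Constrained Spanning Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In the Least-Dependency Constrained Spanning Tree Problem, an edge with a non-empty dependency set may be used only together with some edge of that set. We ask how large these sets must be for a feasible tree to exist, however they are chosen. For connected simple graphs on n vertices, the worst-case answer is linear in n. If every non-empty dependency set has at least 330n edges, a feasible tree exists and can be found in expected polynomial time. If every edge has at least 0.505n dependencies, the problem is still NP-complete, even on complete graphs. For a graph of arboricity a, the required size lies between a and O(a log(2n/a)). Up to constant factors, the upper bound is attained by $K_{a,n-a}$ for $8\le a\le n/2$, and the lower bound is attained with high probability by the random graph G(n,p) for $np\ge 2\ln n$.*

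## 1. Introduction

Every connected graph has a spanning tree, but this can fail when edges depend on one another. Viana and Campêlo introduced a model in which an edge needs only one of its dependencies, and proved that feasibility is NP-complete [Viana and Campêlo, Viana and Campêlo 2020]. Hardness persists when every edge has at most one dependency and the dependency digraph has components with at most three vertices [Viana et al. 2021]. In this model, enlarging a non-empty dependency set can only help. We ask how many alternatives make failure impossible.

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and $m$ edges, and let $D$ be a loopless digraph with vertex set $E$. The *dependency set* $\mathrm{dep}(e)$ consists of the in-neighbors of $e$ in $D$. A set $F\subseteq E$ is *closed* if it meets $\mathrm{dep}(e)$ for every $e\in F$ with $\mathrm{dep}(e)\neq\emptyset$. The instance L-DCST$(G,D)$ is *feasible* if $G$ has a closed spanning tree.

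Define $\tau(G)$ as the least positive integer $d$ such that L-DCST$(G,D)$ is feasible whenever all non-empty dependency sets have at least $d$ edges. In the protocol conversion application of Viana and Campêlo, $\tau(G)$ is the number of compatible links per restricted link that guarantees a usable tree.

A uniformly random spanning tree of $K_n$ misses a fixed set of $d$ edges with probability at most $(1-2/n)^d$, by negative association [Feder and Mihail 1992]. A union bound then gives $\tau(K_n)\le\lceil n\ln n\rceil$. We remove the logarithm, for all graphs. Our main result, Theorem 3, states that
$$\tau(G)\le\Big\lceil 400\sum_{k=1}^n \frac{\rho_k}{k}\Big\rceil ,$$
where $\rho_k$ is the largest ratio of edges to vertices in a subgraph with at most $n/k$ vertices. We show that this bound has the right order for complete graphs and for wide ranges of complete bipartite and random graphs. It is within a factor $O(\log\log n)$ of the truth for every bipartite graph with $m\ge4n\ln^2(en)$.

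We know of no earlier bounds on $\tau(G)$. The closest work concerns short directed cycles. If no dependency set is empty, a closed tree contains a directed cycle of $D$ whose vertices form a forest of $G$. With minimum in-degree $d$, the digraph $D$ has a directed cycle of length at most $m/d+2500$ [Chvátal and Szemerédi 1983], and $\lceil m/d\rceil$ is conjectured [Caccetta and Häggkvist 1978]. These statements control only the length of the cycle. They suggest that $\tau(K_n)$ is about $n/2$, which Section 2 refutes. The matroid variants in [DeVos et al. 2021] seek short rainbow circuits, whereas we need a cycle of $D$ that contains no circuit of $G$.

Our upper bound uses the lopsided local lemma [Erdős and Spencer 1991, Moser and Tardos 2010]. The idea of biasing its variables according to their occurrences appears in work on satisfiability [Gebauer et al. 2016]. We also use the known reduction of a graphic matroid to a partition matroid [Bérczi et al. 2021]. The new ingredient is a self-consistent choice of probabilities that works for every $D$.

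We write $E(S)$ for the set of edges with both ends in $S$, and $H_k=1+\frac12+\dots+\frac1k$. For a function $q$ on edges, $q(F)=\sum_{e\in F}q(e)$. The *arboricity* of $G$ is the least number of forests covering $E$. It equals the maximum of $\lceil |E(S)|/(|S|-1)\rceil$ over $|S|\ge2$ [Nash-Williams 1964].

## 2. Infeasibility and NP-completeness

We first build a set of edges that have many dependencies and yet can never be used.

**Lemma 1** *For every integer $c\ge1$, the complete graph on $95c+3$ vertices has a non-empty edge set $Z$, with dependency sets $\mathrm{dep}(e)\subseteq Z\setminus\{e\}$ of size $48c$ for $e\in Z$, such that no non-empty forest contained in $Z$ is closed.*

**Proof.** Put $t=5c+1$. Split the vertices into a set $Q$ of size $80c$ and triples $P_1,\dots,P_t$. We form disjoint *blocks* of $16c$ edges each.

For each vertex of a triple, split its edges to $Q$ into five blocks. List the fifteen blocks of $P_i=\{u,v,w\}$ so that their owners are $u,v,w,u,v,w,\dots$, and call this list the $i$th *segment*. Form $200c-3$ more blocks inside $Q$, which is possible because $\binom{80c}{2}\ge16c(200c-3)$.

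Arrange the segments, followed by the blocks inside $Q$, around a circle. The number of blocks is
$$N=15t+200c-3=275c+12 .$$
Let $Z$ be their union, and let each edge depend on all edges of the next three blocks.

Suppose that $F\subseteq Z$ is a non-empty closed forest, and let $\ell$ be the number of blocks that it meets. The $\ell$ circular distances between consecutive such blocks add up to $N$, and each is at most 3.

Let $F$ cover $j_i$ vertices of $P_i$, and put $j=\sum_i j_i\le3t$. Along the blocks met by $F$ in segment $i$, the owner changes at least $j_i-1$ times. Each change occurs at distance at most 2. Hence $N\le3\ell-(j-t)$. As $F$ is a forest, $\ell\le|F|\le80c+j-1$. Therefore
$$N\le240c+2j+t-3\le240c+7t-3=275c+4,$$
a contradiction. ∎

Place this construction in $K_n$, for $n\ge98$, and give every edge outside $Z$ the dependency set $Z$. No spanning tree is closed, so
$$\tau(K_n)>48\lfloor (n-3)/95\rfloor .$$
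This exceeds $0.505n$ for large $n$.

The same construction gives a reduction from an arbitrary instance L-DCST$(G_0,D_0)$ with $n_0$ vertices. Take $c=21(n_0+3)$. Let $G$ be the complete graph on $V(G_0)\cup U$, where $U$ is a set of $95c+3$ new vertices carrying the set $Z$ of Lemma 1. Let $R$ be the star joining one vertex of $G_0$ to all of $U$. Define $D$ as follows.

- The edges of $Z$ have the dependency sets of Lemma 1.
- Each edge of $R$ depends on all other edges of $R$.
- An edge of $G_0$ with no dependency in $D_0$ has dependency set $R$.
- Any other edge of $G_0$ depends on its dependencies in $D_0$ and on all of $Z$.
- Every remaining edge has dependency set $Z$.

Every edge has at least $48c$ dependencies, and $48c\ge0.505(95c+3+n_0)$.

If $T$ is a closed spanning tree of $G$, then $T\cap Z$ is a closed forest, so it is empty. Thus $T\subseteq E(G_0)\cup R$. The edges of $R$ are pendant in that graph, so $T\setminus R$ is a spanning tree of $G_0$, and it is closed for $D_0$. Conversely, adding $R$ to a closed spanning tree of $G_0$ gives one of $G$. Since the unrestricted problem is NP-complete [Viana and Campêlo], we obtain the following.

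**Theorem 1** *L-DCST$(G,D)$ is NP-complete, even if $G$ is a complete graph on $n$ vertices and every edge has at least $0.505n$ dependencies.*

For other graphs we use two simpler obstructions. The first is the usual circulant example for the Caccetta–Häggkvist conjecture.

**Theorem 2** *Let $S\subseteq V$ have $s\ge2$ vertices and induce $h$ edges.*

*(i) $\tau(G)\ge h/(s-1)$. In particular, $\tau(G)$ is at least the arboricity of $G$.*

*(ii) If $j$ is an integer with $1\le j\le s$, and $G$ has an independent set of size at least $4^js$, then $\tau(G)>j\lfloor h/(4s)\rfloor$.*

**Proof.** (i) Let $d=\lceil h/(s-1)\rceil-1$. We may assume $d\ge1$. Arrange $E(S)$ around a circle and let each of its edges depend on the next $d$. Give every other edge the dependency set $E(S)$. A closed spanning tree meets $E(S)$, and so contains at least $h/d>s-1$ of its edges. This is impossible, so $\tau(G)>d$.

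(ii) We may assume $b=\lfloor h/(4s)\rfloor\ge1$. Put $g=\lceil s/j\rceil$. Since $2jg\le4s$, we can choose $g$ groups of $2j$ blocks, where the blocks are pairwise disjoint sets of $b$ edges of $E(S)$.

Let $\mathcal F$ consist of all unions of $j$ blocks from the same group. An edge set meeting every member of $\mathcal F$ meets more than $j$ blocks in each group. It therefore has more than $s$ edges in $E(S)$ and is not a forest.

We have $|\mathcal F|=g\binom{2j}{j}\le4^js/2\le4^js-s$. Hence the members $F\in\mathcal F$ can be assigned distinct, pairwise non-adjacent vertices $v_F\notin S$. Give each edge at $v_F$ the dependency set $F$, and leave all other dependency sets empty. A spanning tree has an edge at each $v_F$, so a closed one would meet every member of $\mathcal F$. Thus the instance is infeasible, and its non-empty dependency sets have size $jb$. ∎

## 3. Polynomial cases

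A *density profile* of $G$ is a sequence of rationals $\beta_1\ge\dots\ge\beta_n\ge0$ such that
$$|E(S)|\le\beta_k|S|\quad\text{whenever }|S|\le n/k .$$
The sequence $(\rho_k)$ of Section 1 is the smallest one.

**Theorem 3** *Let $(\beta_k)$ be a density profile of $G$, and let $\Lambda=\sum_{k=1}^n\beta_k/k$. If every non-empty dependency set has at least $400\Lambda$ edges, then L-DCST$(G,D)$ is feasible. Given the profile, a randomized algorithm finds a closed spanning tree in expected polynomial time.*

We use the following form of the local lemma. Let $X$ be a random subset of $E$ whose elements are chosen independently. An *elementary event* prescribes that certain edges are in $X$ and that certain others are not. Two elementary events *conflict* if they make opposite prescriptions for some edge.

**Lemma 2** *Let $\mathcal B$ be a finite family of elementary events. Suppose that $\mu:\mathcal B\to(0,\infty)$ satisfies, for all $B\in\mathcal B$,*
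$$\Pr(B)\,\exp\Big(\mu(B)+\sum_{B'\text{ conflicts with }B}\mu(B')\Big)\le\mu(B).$$
*Then some outcome avoids all events of $\mathcal B$. Repeatedly resampling the edges of an event that holds finds such an outcome after at most $\sum_B\mu(B)$ resamplings in expectation.*

This follows from Theorem 6.1 of [Moser and Tardos 2010], applied with the weights $\mu/(1+\mu)$, and from $1+\mu\le e^\mu$.

**Proof of Theorem 3.** Put $d=\lceil400\Lambda\rceil$. By discarding dependencies, we may assume that each non-empty dependency set has exactly $d$ edges. Fix any spanning tree $T_0$. It suffices to find a forest $X$ such that

> $(*)$ every edge of $X\cup T_0$ with a non-empty dependency set has a dependency in $X$.

Indeed, $X$ then extends to a spanning tree inside $X\cup T_0$, and that tree is closed.

We choose $X$ at random. An edge on which many others depend will receive a higher probability. This makes its own dependencies more important in turn, so the probabilities are defined by an iteration.

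*Step 1: the probabilities.* Set $\beta_k=0$ for $k>n$. For $k\ge1$, define
$$r_k=\beta_k+\frac{d}{2000k},\qquad p_k=\frac1{10r_k}.$$
The sequence $(p_k)$ is increasing, and
$$p_k\beta_k\le\frac1{10},\qquad p_k\le\frac{200k}{d}.\tag{1}$$

Given positive integer *levels* $x(e)$ for $e\in E$, define
$$q(e)=p_{x(e)},\qquad y(e)=\begin{cases}1&e\in T_0,\\ q(e)&e\notin T_0,\end{cases}\qquad \pi(e)=\sum_{u:\ e\in\mathrm{dep}(u)}y(u).$$
Let $\Gamma=80000$. Start with all levels equal to 1. While some edge has $\pi(e)>\Gamma x(e)^2$, increase its level by one.

The values of $\pi$ never decrease. So, at every stage, an edge with $x(e)>k\ge1$ satisfies
$$\pi(e)>\Gamma(x(e)-1)^2\ge\Gamma x(e)^2/4\ge20000\,x(e)(k+1).$$
By (1), such an edge has $q(e)\le\pi(e)/(100d(k+1))$. Put $Y=y(E)$. Since $\pi(E)\le dY$, we get
$$q(\{e:x(e)>k\})\le\frac{Y}{100(k+1)}\qquad(k\ge1).\tag{2}$$

The edges of level 1 have total $q$-value at most $p_1m\le p_1\beta_1n\le n/10$. Using (2) with $k=1$ gives $Y\le n+n/10+Y/200$. Hence $Y\le2n$ at every stage.

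In particular, $\pi(e)\le2n$, so no level exceeds $1+\sqrt n$. The iteration therefore stops after polynomially many steps, with
$$\pi(e)\le\Gamma x(e)^2\qquad\text{for all }e\in E.\tag{3}$$

Now let $S$ be a set of $s\ge1$ vertices, and put $k=\lfloor n/s\rfloor$. Then $n/(k+1)<s\le n/k$. The edges of $E(S)$ with level at most $k$ contribute at most $p_k\beta_ks\le s/10$ to $q(E(S))$. By (2), the others contribute at most $s/50$. Thus
$$q(E(S))\le0.12\,|S|\qquad\text{for all }S\subseteq V.\tag{4}$$
Taking $|S|=2$ shows that $0<q(e)\le0.24$ for every edge.

*Step 2: trimming the dependency sets.* Let $\mathrm{dep}(u)\ne\emptyset$, and put
$$L_u(k)=q(\{e\in\mathrm{dep}(u):x(e)\le k\}).$$
We claim that $L_u(k)\ge30H_k$ for some $k\ge1$.

Suppose not. Every edge satisfies $10\,q(e)\,r_{x(e)}=1$, and $r_k$ decreases to 0. Summation by parts gives
$$
\begin{aligned}
d&=10\sum_{e\in\mathrm{dep}(u)}q(e)\,r_{x(e)}=10\sum_{k\ge1}(r_k-r_{k+1})L_u(k)\\
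&\le300\sum_{k\ge1}(r_k-r_{k+1})H_k=300\sum_{k\ge1}\frac{r_k}{k}\\
&=300\Lambda+0.15\,d\sum_{k\ge1}\frac1{k^2}\le0.75\,d+0.247\,d<d,
\end{aligned}
$$
a contradiction.

Let $k_u$ be the least $k$ as in the claim. It is at most the largest level. Define
$$N_u=\{e\in\mathrm{dep}(u):x(e)\le k_u\},\qquad\text{so that}\qquad q(N_u)\ge30H_{k_u}.$$

*Step 3: a local condition for acyclicity.* By (4), every non-empty induced subgraph has a vertex whose incident edges have total $q$-value at most $0.24$. Delete such vertices one at a time, and let the edges removed with each vertex form a *class*. The classes partition $E$, and each has $q$-value at most $0.24$.

On any cycle, the two edges at the first deleted vertex belong to the same class. Hence a set with at most one edge in each class is a forest.

*Step 4: the local lemma.* Put each edge $e$ in $X$ independently with probability $q(e)$. We use two kinds of elementary events.

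- For each $u$ with $\mathrm{dep}(u)\neq\emptyset$, the event $B_u$ says that $X\cap N_u=\emptyset$ and, if $u\notin T_0$, that $u\in X$. Set $\mu(B_u)=y(u)/(4\Gamma k_u^2)$.
- For each pair of distinct edges $e,f$ in the same class, the event $C_{ef}$ says that $e,f\in X$. Set $\mu(C_{ef})=2q(e)q(f)$.

If none of these events holds, then $X$ is a forest satisfying $(*)$.

Fix an edge $e$. The events prescribing $e\notin X$ are the $B_u$ with $e\in N_u$, and for them $k_u\ge x(e)$. By (3), their total $\mu$-value is at most
$$\frac{\pi(e)}{4\Gamma x(e)^2}\le\frac14.\tag{5}$$
The events prescribing $e\in X$ are the $C_{ef}$ and, when $e\notin T_0$, possibly $B_e$. Their total $\mu$-value is at most
$$0.48\,q(e)+\frac{q(e)}{4\Gamma}\le\frac{q(e)}2.\tag{6}$$

Consider $C_{ef}$. Since $q(e)+q(f)\le0.24$, we have $\mu(C_{ef})<0.03$. By (5), the events conflicting with it have total $\mu$-value at most $1/2$. The condition of Lemma 2 holds because $\exp(0.53)<2$.

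Now consider $B_u$, and write $L=q(N_u)$ and $k=k_u$. We have $\Pr(B_u)\le y(u)\exp(-L)$ and $\mu(B_u)\le1/4$. By (5) and (6), the events conflicting with it have total $\mu$-value at most $1/4+L/2$. So the left side of the condition is at most
$$y(u)\exp\Big(\frac12-\frac L2\Big)\le y(u)\exp\Big(\frac12-15H_k\Big)\le\frac{y(u)}{\exp(13)\,k^2}\le\mu(B_u).$$
Here we used $H_k\ge1$, $H_k\ge\ln k+\frac12$ and $\exp(13)>4\Gamma$.

Lemma 2 now provides $X$. The sum of all $\mu$-values is $O(n)$, and all the data above are computable in polynomial time from the profile. This proves the running time claim. ∎

A profile that is easy to compute gives the bounds announced in the abstract.

**Theorem 4** *If $G$ has arboricity $a$, then*
$$a\le\tau(G)\le\min\{330n,\ 400a(3+\ln(n/a))\}.$$
*When every non-empty dependency set has size at least this minimum, a closed spanning tree can be found in expected polynomial time.*

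**Proof.** The lower bound is Theorem 2(i). Since $G$ is simple, $\beta_k=\min\{a,n/(2k)\}$ is a density profile. It can be computed in polynomial time by matroid partitioning. For this profile,
$$400\Lambda\le200n\sum_{k\ge1}k^{-2}<329n .$$
Splitting the sum at $K=\lceil n/a\rceil\le2n/a$ also gives
$$\Lambda\le aH_K+\frac n{2K}\le a(2.2+\ln(n/a)).$$
Both upper bounds follow from Theorem 3. ∎

In particular, $\tau(K_n)=\Theta(n)$. We finish by comparing Theorem 3 with the lower bounds on other graphs. All implied constants below are absolute.

**Theorem 5**

*(i) If $8\le a\le n/2$, then $\tau(K_{a,n-a})=\Theta(a\log(n/a))$.*

*(ii) If $np\ge2\ln n$, then the random graph $G(n,p)$ is connected and has $\tau=\Theta(np)$, with probability tending to 1.*

*(iii) If $G$ is bipartite and $m\ge4n\ln^2(en)$, then $\Lambda=\sum_{k=1}^n\rho_k/k$ satisfies $\tau(G)=O(\Lambda)$ and $\tau(G)=\Omega(\Lambda/\log\log n)$.*

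**Proof.** (i) The graph is a union of $a$ stars, so the calculation in Theorem 4 gives the upper bound. If $n/a<2^{10}$, the bound $\tau\ge a/2$ from Theorem 2(i) suffices.

Otherwise, put $s=\lfloor\sqrt{an}\rfloor$ and take an induced $K_{a,s-a}$. It has $h\ge as/2$ edges. Let $j=\lfloor\log_4(n/(2s))\rfloor$. Then
$$1\le\tfrac1{10}\log_2(n/a)\le j\le s,\qquad 4^js\le n/2\le n-a .$$
Theorem 2(ii) gives $\tau>j\lfloor a/8\rfloor\ge ja/16$.

(ii) Put $\Delta=np$. With probability tending to 1, the graph is connected and $m\ge n\Delta/3$. Then $\tau\ge\Delta/3$ by Theorem 2(i).

For $1\le s\le n$, put $z=n/s$ and $\beta=6+4\Delta/\sqrt z$. By the Chernoff bound, a fixed set of $s$ vertices induces at least $\beta s$ edges with probability at most
$$\Big(\frac{e\Delta}{2\beta z}\Big)^{\beta s}\le\Big(\frac{e}{8\sqrt z}\Big)^{6s}.$$
There are at most $(ez)^s$ such sets. So the probability that this happens for some set of some size is at most $\sum_{s=1}^n(s/(10n))^{2s}=o(1)$. Hence, with probability tending to 1, $\rho_k\le6+4\Delta/\sqrt k$ for all $k$. Theorem 3 then gives $\tau=O(\log n+\Delta)=O(\Delta)$.

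(iii) The upper bound is Theorem 3. Let $\Phi=\max_{1\le i\le n}\rho_i\ln(ei)$, attained at $i=k$. Then
$$\Lambda\le\Phi\sum_{i=1}^n\frac1{i\ln(ei)}=O(\Phi\log\log n),$$
so it suffices to show that $\tau(G)=\Omega(\Phi)$.

If $k<2^{10}$, then $\Phi\le8\rho_1\le8\tau(G)$ by Theorem 2(i). Otherwise, choose a set of $s\le n/k$ vertices inducing $\rho_ks$ edges. From $\rho_k\ln(en)\ge\Phi\ge m/n$ we obtain $s\ge\rho_k\ge4\ln(en)$.

Put $j=\lfloor\log_4(k/2)\rfloor$. Then $1\le j\le s$ and $4^js\le n/2$. A bipartite graph has an independent set of size at least $n/2$, so Theorem 2(ii) applies. It gives $\tau(G)>j\lfloor\rho_k/4\rfloor=\Omega(\Phi)$. ∎

Two gaps remain. For large $n$, the ratio $\tau(K_n)/n$ lies between $0.505$ and $330$, and neither constant has been optimized. We also do not know whether $\tau(G)$ has the order of $\Phi$ or of $\Lambda$ for all the graphs in Theorem 5(iii).

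## References

Bérczi, K., Schwarcz, T., and Yamaguchi, Y. (2021). List coloring of two matroids through reduction to partition matroids. *SIAM J. Discrete Math.*, 35(3):2192–2209.

Caccetta, L. and Häggkvist, R. (1978). On minimal digraphs with given girth. *Congressus Numerantium*, 21:181–187.

Chvátal, V. and Szemerédi, E. (1983). Short cycles in directed graphs. *J. Combin. Theory Ser. B*, 35(3):323–327.

DeVos, M., Drescher, M., Funk, D., González Hermosillo de la Maza, S., Guo, K., Huynh, T., Mohar, B., and Montejano, A. (2021). Short rainbow cycles in graphs and matroids. *J. Graph Theory*, 96(2):192–202.

Erdős, P. and Spencer, J. (1991). Lopsided Lovász local lemma and Latin transversals. *Discrete Applied Math.*, 30:151–154.

Feder, T. and Mihail, M. (1992). Balanced matroids. In *Proc. 24th ACM Symposium on Theory of Computing*, pages 26–38.

Gebauer, H., Szabó, T., and Tardos, G. (2016). The local lemma is asymptotically tight for SAT. *J. ACM*, 63(5).

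Moser, R. A. and Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *J. ACM*, 57(2). Theorem numbering follows arXiv:0903.0544.

Nash-Williams, C. St. J. A. (1964). Decomposition of finite graphs into forests. *J. London Math. Soc.*, 39:12.

Viana, L. A. and Campêlo, M. The Least-Dependency Constrained Spanning Tree Problem. Extended abstract, Universidade Federal do Ceará.

Viana, L. A. and Campêlo, M. (2020). Two dependency constrained spanning tree problems. *International Transactions in Operational Research*, 27(2):867–898.

Viana, L. A., Campêlo, M., Sau, I., and Silva, A. (2021). A unifying model for locally constrained spanning tree problems. *J. Combinatorial Optimization*, 42. arXiv:2005.10328.
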